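# The Optimal Rate for Stochastic Composite Variational Inequalities and Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study monotone variational inequalities whose operator is a subgradient of a composite convex function plus a monotone operator $H$, when only the sum can be observed, possibly with noise. For $H=0$, Lan showed that the complexities of the smooth, non-smooth and stochastic components simply add. We determine the dimension-free complexity for general $H$ up to absolute constants and find that they do not add. Let $N_f$, $N_H$ and $N_\sigma$ be the separate complexities of the smooth potential, of $H$, and of the non-smooth potential together with the noise. Then the complexity of the sum is $N_f\sqrt{N_H}+N_H+N_\sigma$, whether $H$ is Lipschitz continuous or only bounded. For Lipschitz $H$, the product term is necessary even for convex-concave saddle point problems. This closes the gap between the known upper and lower bounds for strongly convex-concave problems with general coupling. The method of Wang and Li is optimal among deterministic methods up to logarithmic factors, and the faster rate known for bilinear coupling is unattainable.

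**Keywords:** stochastic approximation, variational inequality, saddle point, complexity, optimal method, lower bound

**AMS subject classification:** 62L20, 90C25, 90C33, 90C47, 68Q25

## 1 Introduction

Let $X\subset\mathbb R^d$ be a closed convex set lying within Euclidean distance $R$ of a given point $w_0\in X$. We consider the variational inequality (v.i.) on $X$ with operator

$$F(x)=\nabla f(x)+h'(x)+H(x). \tag{1}$$

Here $f$ and $h$ are convex, $h'(x)\in\partial h(x)$, $H$ is monotone, and for all $x,x'\in X$,

$$\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|,\qquad \|h'(x)\|\le M_0, \tag{2}$$

$$\|H(x)-H(x')\|\le B\|x-x'\|+M. \tag{3}$$

With $\Psi=f+h$, the error of a point $x\in X$ is

$$\operatorname{Gap}(x):=\sup_{u\in X}\{\Psi(x)-\Psi(u)+\langle H(u),x-u\rangle\}\ \ge\ \sup_{u\in X}\langle F(u),x-u\rangle\ \ge\ 0. \tag{4}$$

The components of $F$ cannot be evaluated individually. A call to the stochastic oracle ($\mathcal{SO}$) at $x\in X$ returns a vector $G(x,\xi)$, with an independent copy of $\xi$ at each call. All maps are Borel, and we assume the following.

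**A1:** For every $x\in X$, $\ \mathbb E\,G(x,\xi)=F(x)$ and $\mathbb E\|G(x,\xi)-F(x)\|^2\le\sigma^2$.

Four cases describe what is known about the error after $N$ calls.

*Case I: stochastic composite optimization.* If $H=0$, then $\operatorname{Gap}(x)=\Psi(x)-\min_X\Psi$. Lan's accelerated stochastic approximation (AC-SA) method [11] uses only the oracle for the sum and has expected error

$$\mathcal O(1)\left[\frac{LR^2}{N^2}+\frac{(M_0+\sigma)R}{\sqrt N}\right]. \tag{5}$$

In high dimension no method, even a randomized one, improves any of these terms [16,20].

*Case II: unstructured variational inequalities.* The stochastic mirror-prox method of Juditsky, Nemirovski and Tauvel [8], which extends [14], applies to any monotone operator. It does not use the fact that $\nabla f$ is a gradient, and its rate is

$$\mathcal O(1)\left[\frac{(L+B)R^2}{N}+\frac{(M+M_0+\sigma)R}{\sqrt N}\right]. \tag{6}$$

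*Case III: separate oracles.* Suppose that $M=M_0=0$ and that $\nabla f$ and $H$ can be queried separately. Chen, Lan and Ouyang [4] obtain the additive rate $\mathcal O(1)[LR^2/N^2+BR^2/N+\sigma R/\sqrt N]$. Their method evaluates the two components at different points, which is impossible with an oracle for the sum.

*Case IV: saddle point problems.* Let $F=(\nabla_x\Phi,-\nabla_y\Phi)$, where $\Phi$ is convex-concave and

$$\begin{aligned}\|\nabla_x\Phi(x,y)-\nabla_x\Phi(x',y')\|&\le L\|x-x'\|+B\|y-y'\|,\\ \|\nabla_y\Phi(x,y)-\nabla_y\Phi(x',y')\|&\le B\|x-x'\|+L\|y-y'\|.\end{aligned} \tag{7}$$

Unequal positive diagonal constants $L_x,L_y$ reduce to $L=\sqrt{L_xL_y}$ by rescaling $x$ and $y$. Suppose that $L\ge B$ and that $\Phi$ is $\mu_x$-strongly convex and $\mu_y$-strongly concave. Up to logarithmic factors, the lower bound of Zhang, Hong and Zhang [21] and the upper bound of Wang and Li [19] on the number of gradient evaluations are, respectively,

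$$\sqrt{\frac L{\mu_x}+\frac{B^2}{\mu_x\mu_y}+\frac L{\mu_y}}\qquad\text{and}\qquad\sqrt{\frac L{\mu_x}+\frac{LB}{\mu_x\mu_y}+\frac L{\mu_y}}. \tag{8}$$

The first is attained when the coupling is bilinear [7,10]. To our knowledge, it has been open which of the two is correct in general.

Lan's theorem says that, in minimization, nothing is lost by observing only the sum. We ask whether this remains true for equilibrium problems, and we compute the loss. For a target accuracy $\epsilon>0$, put

$$N_f:=\sqrt{\frac{LR^2}{\epsilon}},\qquad N_H:=1+\frac{BR^2}{\epsilon}+\frac{M^2R^2}{\epsilon^2},\qquad N_\sigma:=\frac{(M_0+\sigma)^2R^2}{\epsilon^2}.$$

Our main result is that the dimension-free complexity of (1) is, up to absolute constants,

$$\mathcal N(\epsilon):=N_f\sqrt{N_H}+N_H+N_\sigma. \tag{9}$$

Equivalently, the optimal rate of convergence is

$$\frac{LR^2}{N^2}+\frac{BR^2}{N}+\frac{(M+M_0+\sigma)R}{\sqrt N}\;+\;\frac{\sqrt{LB}\,R^2}{N}+\frac{(LM^2R^4)^{1/3}}{N^{2/3}}. \tag{10}$$

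The last two terms arise from the interaction of $f$ and $H$.

The result has three parts. First, we give a method that attains (9) without logarithmic factors. Second, we prove a matching lower bound by constructing a nonlinear operator $H$ that is hard for the Lipschitz and the bounded class at the same time. Third, we show that the term $\sqrt{LB}/N$ is already necessary for saddle point problems, so that the second expression in (8) is the correct one. The lower bounds hold for all randomized methods when $\sigma>0$, however small, and for all deterministic methods when $\sigma=0$.

Several ingredients come from earlier work. The outer loop of our method is a hybrid proximal extragradient step [13,14]. The inner loop is an extragradient form of AC-SA, as in [5,9]. Solving proximal subproblems by an accelerated method is also the idea behind the deterministic saddle point methods of He and Monteiro [6] and of [19], so the scale $\sqrt{LB}$ is not new as an upper bound. Acceleration under assumptions on the spectrum of the Jacobian is studied in [2], and recent complexity results for other classes of v.i. appear in [12,18]. Our lower bounds use the standard device of a rotated chain [3,16,17] and a rarely informative oracle similar to that of [1]. The hard instances themselves are the main new ingredient.

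Section 2 presents the method. Section 3 states the lower bounds and their application to saddle point problems. Section 4 contains the proofs of the theorems, and Section 5 concludes.

### 1.1 Notation and terminology

- $\Pi$ is the Euclidean projection onto $X$. The symbols $c$, $C$ and $\mathcal O(1)$ denote positive absolute constants that may change from line to line.
- A *method* knows $X$ and the constants of the class, queries the $\mathcal{SO}$ at $N$ adaptively chosen points of $X$, and returns $\hat x\in X$. It is deterministic if $\sigma=0$ and may be randomized if $\sigma>0$. No linear span condition is imposed.
- A function with Lipschitz gradient is twice differentiable almost everywhere (a.e.). By mollification, it is convex in a group of variables if the corresponding partial Hessian is positive semidefinite a.e.

## 2 Accelerated stochastic approximation for variational inequalities

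### 2.1 Preliminaries: local potentials

The analysis uses only two properties of $F$.

**A2:** a) $\|F(x)-F(x')\|\le(L+B)\|x-x'\|+M+2M_0$ for all $x,x'\in X$.

b) For every $w\in X$ there is a continuous convex function $\Psi_w$ on $X$, with subgradients $\Psi_w'$, such that $\|F(x)-\Psi'_w(x)\|\le B\|x-w\|+M$ for all $x\in X$.

Operator (1) satisfies A2 with $\Psi_w=\Psi+\langle H(w),\cdot\rangle$. The operator of a convex-concave function obeying (7) satisfies A2 with $M=M_0=0$ and $\Psi_w(x,y)=\Phi(x,w_y)-\Phi(w_x,y)$, where $w=(w_x,w_y)$.

### 2.2 The algorithm and its convergence properties

The parameters are $\tau>0$ and positive integers $K$ and $T$. Set

$$\lambda=168\tau,\qquad\beta=\tau T^2,\qquad\alpha_t=\frac2{t+1},\qquad\theta_t=\frac{t^2}{\sum_{i=1}^Ti^2}.$$

**The algorithm.** For $k=1,\dots,K$, perform the following stage.

0) Set $w=w_{k-1}$ and $z_0=x_0^{ag}=w$.

1) For $t=1,\dots,T$, compute

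$$\begin{aligned}x_t^{md}&=(1-\alpha_t)x_{t-1}^{ag}+\alpha_tz_{t-1},& g_t'&=G(x_t^{md},\xi_t')+\lambda(x_t^{md}-w),& x_t&=\Pi(z_{t-1}-tg_t'/\beta),\\ x_t^{ag}&=(1-\alpha_t)x_{t-1}^{ag}+\alpha_tx_t,& g_t&=G(x_t^{ag},\xi_t)+\lambda(x_t^{ag}-w),& z_t&=\Pi(z_{t-1}-tg_t/\beta).\end{aligned}$$

2) Record $x_{k,t}=x_t^{ag}$. Set $\bar G=\sum_t\theta_tG(x_t^{ag},\xi_t)$ and $w_k=\Pi(w-\bar G/(2\lambda))$.

The output is $\hat x=K^{-1}\sum_{k,t}\theta_tx_{k,t}$, obtained with $2KT$ calls.

We bound the accuracy certificate (cf. [15])

$$\operatorname{Res}:=\sup_{u\in X}\frac1K\sum_{k,t}\theta_t\langle F(x_{k,t}),x_{k,t}-u\rangle.$$

Convexity and monotonicity give $\operatorname{Gap}(\hat x)\le\operatorname{Res}$. For a saddle point problem, $\operatorname{Res}$ also bounds the duality gap of the output.

**Theorem 1** *Assume A1 and A2. If $\tau\ge96B$ and $T\ge26+2\sqrt{L/\tau}$, then, with $s:=M+2M_0+2\sigma$,*

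$$\mathbb E[\operatorname{Res}]\le\frac{168\tau R^2}{K}+\frac{1008M^2}{\tau}+\frac{84s^2}{\tau T}+\frac{\sqrt3\,\sigma R}{\sqrt{KT}}. \tag{11}$$

**Corollary 1** *With suitable parameters, the algorithm attains $\mathbb E[\operatorname{Res}]\le\epsilon$ in $\mathcal O(1)\mathcal N(\epsilon)$ calls.*

*Proof.* Take $\tau=96\epsilon N_H/R^2$, $K=\lceil N_H\rceil$ and $T=\lceil26+2\sqrt{L/\tau}+s^2/(\tau\epsilon)\rceil$. Each term of (11) is then $\mathcal O(1)\epsilon$, and

$$KT\le\mathcal O(1)\big[N_H+N_f\sqrt{N_H}+s^2R^2/\epsilon^2\big]\le\mathcal O(1)\mathcal N(\epsilon).$$

It remains to replace $\epsilon$ by $c\epsilon$. ∎

The form of (9) can be read from these parameters. There are about $N_H$ stages, and in each of them the smooth component costs about $N_f/\sqrt{N_H}$ accelerated steps. The next section shows that no method can carry its acceleration from one stage to the next.

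## 3 Lower complexity bounds

### 3.1 Composite variational inequalities

**Theorem 2** *Let $L,B,M,M_0,\sigma\ge0$ and $R,\epsilon>0$. Let $X$ be the ball of radius $R$ about the origin, in sufficiently large dimension. If a method with $N$ calls guarantees $\mathbb E[\operatorname{Gap}(\hat x)]\le\epsilon$ for all problems satisfying (1)–(3) and A1, then*

$$N+1\ge c\,\mathcal N(\epsilon).$$

Together with Corollary 1, this proves that (10) is the optimal rate.

*Remark 1* Take $R=1$, $B=0$ and $M_0+\sigma\le M$. If $H$ is the subgradient of a convex function, then (5) allows $L$ to be as large as $MN^{3/2}$ without affecting the rate $M/\sqrt N$. For a general monotone $H$, the largest such $L$ is of order $MN^{1/2}$. At $L=MN^{3/2}$ the optimal error is of order $MN^{-1/6}$, while (6) gives only $MN^{1/2}$.

*Remark 2* Suppose that (3) is replaced by $\|H(x)-H(x')\|\le B_\nu\|x-x'\|^\nu$ with $\nu\in[0,1]$, and define $r$ by $B_\nu r^{1+\nu}=\epsilon$. The complexity is again (9), now with $N_H=1+R^2/r^2$. Indeed, for $t>0$,

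$$\min\{\epsilon t/r^2,\ \epsilon/r\}\le B_\nu t^\nu\le\epsilon t/r^2+\epsilon/r.$$

The right inequality lets us apply Corollary 1. The left one shows that the hard operators, which satisfy (22) below, belong to the Hölder class when $J=\lfloor cR^2/r^2\rfloor$.

### 3.2 Application to saddle point problems

Theorem 2 does not settle Case IV, because a saddle point operator comes from a single function. Any influence of $y$ on $\nabla_x\Phi$ is matched by an influence of $x$ on $\nabla_y\Phi$. When the coupling is bilinear, differences of gradients isolate it and the additive rate is attainable. The next theorem shows that this fails for general coupling.

**Theorem 3** *Let $L\ge B>0$, and let the dimension be sufficiently large.*

*a) Let $N\ge\sqrt{L/B}$. For every method with $N$ calls on a product of balls of radii $R_x$ and $R_y$, there are a convex-concave $\Phi$ satisfying (7) and an oracle satisfying A1 for which the expected duality gap of the output is at least*

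$$c\,\frac{\sqrt{LB}\,R_xR_y}{N}.$$

*Moreover, $\Phi=f_1(x)-f_2(y)+\phi(x,y)$, where $f_1,f_2$ are convex with $L$-Lipschitz gradients and $\phi$ is convex-concave with $B$-Lipschitz gradient.*

*b) Let $0<\mu_x,\mu_y\le L$, $\ B\ge C\sqrt{\mu_x\mu_y}$ and $N\le c\sqrt{LB/(\mu_x\mu_y)}$, and put $\mu=\min\{\mu_x,\mu_y\}$. Consider any deterministic method for the unconstrained problem that evaluates exact values and gradients at $N$ points. There is a function $\Phi$ of the form in a) such that, on*

$$\Phi(x,y)+\tfrac{\mu_x}2\|x\|^2-\tfrac{\mu_y}2\|y\|^2,$$

*the duality gap of the output is positive and at least $c(\mu/L)^2$ times the duality gap of the origin.*

For $R_x=R_y=R$, part a), Corollary 1 and the optimality of (5) show that the optimal rate on the class (7) is

$$\frac{LR^2}{N^2}+\frac{\sqrt{LB}\,R^2}{N}+\frac{\sigma R}{\sqrt N}.$$

For $N<\sqrt{L/B}$, where part a) does not apply, the first term dominates the second.

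Part b) says that reducing the gap by a factor polynomial in $L/\mu$ requires $c\sqrt{LB/(\mu_x\mu_y)}$ calls. The same holds for the squared distance to the saddle point, which is equivalent to the gap up to such factors. If $B<C\sqrt{\mu_x\mu_y}$, the term $LB/(\mu_x\mu_y)$ is at most $\mathcal O(1)L/\mu$ and is covered by [21]. Hence the upper bound in (8) is optimal for deterministic methods, up to logarithmic factors, throughout the range $L\ge B$.

## 4 Complexity analysis

We now prove Theorems 1, 2 and 3. Auxiliary notation in Subsection 4.1 is local to that subsection.

### 4.1 Convergence analysis for the algorithm

**Lemma 1** *Under the assumptions of Theorem 1, condition on the history before a stage. There is a random variable $Z$ with $\mathbb EZ\le1008M^2/\tau+84s^2/(\tau T)$ such that*

$$\sum_t\theta_t\langle G(x_t^{ag},\xi_t),x_t^{ag}-v\rangle\le\lambda\|w-v\|^2+Z\qquad\text{for all }v\in X. \tag{12}$$

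*Proof.* Write $a_t=x_t^{ag}$ and $A_t=t(t+1)/2$. Let $x^*$ minimize $\varphi:=\Psi_w+\frac\lambda2\|\cdot-w\|^2$ over $X$, and put $r=\|w-x^*\|$ and $\Delta_t=\varphi(a_t)-\varphi(x^*)$. Let $\delta_t$ and $\delta_t'$ be the oracle errors at $a_t$ and $x_t^{md}$. By A2 b),

$$g_t=\varphi'(a_t)+e_t+\delta_t,\qquad\|e_t\|\le B\|a_t-w\|+M.$$

Add the optimality condition for $z_t$, tested at $v$, to that for $x_t$, tested at $z_t$. After Young's inequality, this gives

$$t\langle g_t,x_t-v\rangle\le\tfrac\beta2\big(\|z_{t-1}-v\|^2-\|z_t-v\|^2-\|x_t-z_{t-1}\|^2\big)+\tfrac{t^2}{2\beta}\|g_t-g_t'\|^2.$$

We have $a_t-x_t^{md}=\alpha_t(x_t-z_{t-1})$, $\ t\alpha_t\le2$ and $\beta\ge4(L+B+\lambda)$. Hence A2 a) yields

$$t\langle g_t,x_t-v\rangle\le\tfrac\beta2\big(\|z_{t-1}-v\|^2-\|z_t-v\|^2\big)-\tfrac\beta4\|x_t-z_{t-1}\|^2+\nu_t, \tag{13}$$

where $\nu_t=t^2(M+2M_0+\|\delta_t\|+\|\delta'_t\|)^2/\beta$ and $\sum_t\mathbb E\nu_t\le T^3s^2/\beta$. Since $t(x_t-a_t)=A_{t-1}(a_t-a_{t-1})$, convexity also gives

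$$t\langle\varphi'(a_t),x_t-a_t\rangle\ge A_{t-1}(\Delta_t-\Delta_{t-1}). \tag{14}$$

We first show that the iterates stay near $x^*$. Let $D^2=\max\{r^2,\max_t\mathbb E\|x_t-x^*\|^2\}$. Then $\mathbb E\|a_t-x^*\|^2\le D^2$ and $\mathbb E\|e_t\|^2\le(2BD+M)^2$. Sum (13) with $v=x^*$, and use (14) and $\langle\varphi'(a_t),a_t-x^*\rangle\ge\Delta_t$. Because $\delta_t$ has mean zero given $x_t$ and $a_t$, we obtain, for $0\le t\le T$,

$$A_t\mathbb E\Delta_t+\tfrac\beta2\mathbb E\|z_t-x^*\|^2+\tfrac\beta4\sum_{i\le t}\mathbb E\|x_i-z_{i-1}\|^2\le T^2\omega, \tag{15}$$

where

$$\omega:=\frac{\tau r^2}2+\frac{s^2}{\tau T}+(2BD+M)D.$$

In particular, $\tau D^2\le12\omega$. Therefore $2BD^2\le\omega/4$ and $MD\le\omega/4+12M^2/\tau$, which implies

$$\omega\le\tau r^2+\frac{2s^2}{\tau T}+\frac{24M^2}\tau. \tag{16}$$

Next, for arbitrary $v\in X$, relations (13) and (14) give

$$t\langle g_t,a_t-v\rangle\le\tfrac\beta2\big(\|z_{t-1}-v\|^2-\|z_t-v\|^2\big)+\nu_t+A_{t-1}(\Delta_{t-1}-\Delta_t)+t\langle e_t+\delta_t,a_t-x_t\rangle.$$

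Multiply by $t$ and sum by parts. Using $(t+1)A_t-tA_{t-1}\le3A_t$ and $\|z_t-v\|^2\le3(\|z_t-x^*\|^2+r^2+\|w-v\|^2)$, we get

$$\sum_tt^2\langle g_t,a_t-v\rangle\le\tfrac32\beta T\|w-v\|^2+Y,$$

where

$$Y=\tfrac32\beta\sum_{t=0}^{T-1}\big(\|z_t-x^*\|^2+r^2\big)+\sum_{t=1}^T\big[T\nu_t+3A_t\Delta_t+t^2\langle e_t+\delta_t,a_t-x_t\rangle\big].$$

By (15) and the definition of $\omega$, $\ \mathbb EY\le(6+1+3+2)T^3\omega$.

Finally, strong convexity gives $\frac\lambda2\|a_t-x^*\|^2\le\Delta_t$, so

$$\lambda\langle a_t-w,a_t-v\rangle\ge\tfrac\lambda2\|a_t-w\|^2-\tfrac\lambda2\|w-v\|^2\ge\tfrac\lambda4r^2-\Delta_t-\tfrac\lambda2\|w-v\|^2.$$

Since $\sum_tt^2\ge T^3/3$ and $\frac92\tau+\frac\lambda2\le\lambda$, inequality (12) holds with

$$Z=\frac{Y}{\sum_tt^2}+\sum_t\theta_t\Delta_t-\frac{\lambda r^2}4.$$

By (15), $\sum_t\theta_t\mathbb E\Delta_t\le6\omega$. Thus $\mathbb EZ\le42(\omega-\tau r^2)$, and (16) completes the proof. ∎

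**Proof of Theorem 1:** The definition of $w_k$ implies, for $u\in X$,

$$\langle\bar G,w_k-u\rangle\le\lambda\big(\|w_{k-1}-u\|^2-\|w_k-u\|^2-\|w_k-w_{k-1}\|^2\big).$$

Add (12) with $v=w_k$ and average over the stages. Writing $\delta_{k,t}$ for the oracle error at $x_{k,t}$, we obtain

$$\operatorname{Res}\le\frac{\lambda R^2}K+\frac1K\sum_kZ_k-\frac1K\sum_{k,t}\theta_t\langle\delta_{k,t},x_{k,t}-w_0\rangle+\frac RK\Big\|\sum_{k,t}\theta_t\delta_{k,t}\Big\|.$$

The third term has mean zero. The errors are martingale differences and $\sum_t\theta_t^2\le3/T$, so the last term has mean at most $\sigma R\sqrt{3/(KT)}$. ∎

### 4.2 Two tools for the lower bounds

Let $\{0\}=V_0\subseteq V_1\subseteq\cdots$ be coordinate subspaces exhausting $\mathbb R^l$. Call a Lipschitz operator $F$ on $\mathbb R^l$ a *chain* if $F(V_k)\subseteq V_{k+1}$ for all $k$. For $O\in\mathbb R^{d\times l}$ with orthonormal columns, put $F_O(x)=OF(O^Tx)$. This operation preserves the classes considered above.

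**Lemma 2** *Let $F$ be a chain, fix $N$, $R$ and $\delta>0$, and let $d$ be large enough. For every method with $N$ calls on the ball of radius $R$, there are $O$ and an oracle for $F_O$ satisfying A1 such that*

$$\operatorname{Prob}\{\operatorname{dist}(O^T\hat x,V_N)\le\delta\}\ge\tfrac12.$$

*If $\sigma=0$, one can ensure $O^T\hat x\in V_N$, even when the queries are unbounded. The same holds on $\mathbb R^l\times\mathbb R^l$ with the subspaces $V_k\times V_k$ and with $O$ acting on each factor.*

*Proof.* Denote the queries by $x_t$, and treat the output as query $N+1$.

Let $\sigma=0$. After query $t\le N$, choose the columns belonging to $V_t\ominus V_{t-1}$ orthogonal to all queries and columns so far. Choose the remaining columns in the same way after the output. Then $O^Tx_t\in V_{t-1}$ for every $t$. Hence each answer, including any function value, depends only on columns already chosen.

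Let $\sigma>0$ and, without loss of generality, $N\ge1$. Fix $\eta\in(0,\delta/\sqrt l]$. For $z=O^Tx$, let $\tilde z$ be the projection of $z$ onto the smallest $V_k$ outside which all coordinates of $z$ have modulus at most $\eta$. The oracle returns

$$O\big[F(\tilde z)+\zeta\,(F(z)-F(\tilde z))\big],$$

where $\zeta=4N$ with probability $1/(4N)$ and $\zeta=0$ otherwise. It is unbiased. Its variance is at most $4Nl\eta^2\operatorname{Lip}(F)^2$, which is at most $\sigma^2$ for small $\eta$.

Draw $O$ uniformly. Consider an auxiliary run in which $\zeta=0$ always and, at call $t$, the vector $z$ is first projected onto $V_{t-1}$. In this run $x_t$ depends only on the method's random seed and on the columns belonging to $V_{t-1}$. Given these, any other column $o$ is uniform on the unit sphere of a subspace of dimension at least $d-l$. Thus

$$\operatorname{Prob}\{|\langle o,x_t\rangle|>\eta\}\le\frac{R^2}{(d-l)\eta^2}.$$

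For large $d$, none of these events occurs with probability at least $3/4$. In the actual run, all $\zeta$ vanish with probability at least $3/4$. When both hold, the two runs coincide and the output has the stated property. Averaging yields a suitable fixed $O$.

For two factors, apply the same arguments to both components of each query. ∎

The second tool is a pair of convex functions $P$ and $Q$. The function $P$ is stiff and reveals one coordinate per query. The function $Q$ has an $\mathcal O(1)$-Lipschitz gradient and reveals whole blocks of coordinates. We will add $Q$ to one component of the problem to make it monotone, and subtract it from the other component, so that it never appears in the sum.

Let $n\ge1$ and $m\ge3$. Write $x\in\mathbb R^{nm}$ in blocks $x^1,\dots,x^m\in\mathbb R^n$, and let $V_k$ be the span of the first $k$ scalar coordinates. Put

$$\mathbf e=n^{-1/2}(1,\dots,1)\in\mathbb R^n,\qquad\bar x^j=\langle\mathbf e,x^j\rangle.$$

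Adjoin a fixed boundary block $x^0=a\mathbf e$ with $a>0$, and define the *windows*

$$w^j(x)=(x^{j-1},x^j,x^{j+1})\in\mathbb R^{3n},\qquad j=1,\dots,m-1.$$

Let $\mathbf E=(\mathbf e,\mathbf e,\mathbf e)/\sqrt3$. For $w\in\mathbb R^{3n}$, put

$$w^\perp=w-\langle w,\mathbf E\rangle\mathbf E,\qquad(Dw)_i=3n(w_{i+1}-w_i),\qquad\ell(w)=\sqrt{3n}\,w_1.$$

By the Cauchy–Schwarz inequality, $|w_i-w_1|\le\|Dw\|/\sqrt{3n}$. Therefore

$$\|w^\perp\|\le\|w-\ell(w)\mathbf E\|\le\|Dw\|. \tag{17}$$

For a vector $u$ and a scalar $t$, define

$$\Theta_\kappa(u,t)=\tfrac12\|u\|^2+\tfrac12\operatorname{dist}^2\big((u,t),\mathcal K_\kappa\big),\qquad\mathcal K_\kappa=\{(u,t):t\ge\kappa\|u\|\},$$

and set

$$p(w)=\Theta_{11}(Dw,\ell(w)),\qquad q(w)=\Theta_{10}(w^\perp,\langle w,\mathbf E\rangle).$$

Thus $2q(w)=\|w^\perp\|^2+\operatorname{dist}^2(w,\mathcal C)$, where $\mathcal C=\{w:\langle w,\mathbf E\rangle\ge10\|w^\perp\|\}$. Finally, for a sufficiently large absolute constant $C_0$, let

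$$P(x)=C_0\sum_jp(w^j(x)),\qquad Q(x)=\sum_jq(w^j(x)).$$

**Lemma 3**

*a) If $\ell(w)>11\|Dw\|$, then $q(w)=\frac12\|w^\perp\|^2\le\frac12\|Dw\|^2=p(w)$.*

*b) Almost everywhere, $\langle\nabla^2q(w)\zeta,\zeta\rangle\ge\|\zeta^\perp\|^2$ for all $\zeta$. Outside $\mathcal C$, $\ \nabla^2q(w)\succeq cI$ a.e.*

*c) The functions $Q$ and $P-Q$ are convex, $\nabla Q$ is $6$-Lipschitz, and $\nabla P$ is $\mathcal O(1)n^2$-Lipschitz.*

*d) $\nabla P(V_k)\subseteq V_{k+1}$ for all $k$.*

*e) If $w\in\mathcal C\setminus\{0\}$, each of its three blocks has positive inner product with $\mathbf e$ and squared norm greater than $\|w\|^2/5$.*

*Proof.* Under the hypothesis of a), (17) gives $\langle w,\mathbf E\rangle>10\|Dw\|\ge10\|w^\perp\|$. Both distance terms then vanish, which proves a).

The function $\Theta_\kappa$ is convex with $2$-Lipschitz gradient, and its Hessian form in a direction $(\dot u,\dot t)$ is at least $\|\dot u\|^2$. Outside $\mathcal K_\kappa$, the gradient of the distance is a unit vector $(\nu_u,\nu_t)$ of the polar cone. Hence $\|\nu_u\|\le\kappa|\nu_t|$ and $|\nu_t|\ge(1+\kappa^2)^{-1/2}$. Since the distance is convex, the Hessian form there is a.e. at least

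$$\|\dot u\|^2+\big(\langle\nu_u,\dot u\rangle+\nu_t\dot t\big)^2\ge c\,(\|\dot u\|^2+\dot t^2)$$

for $\kappa\in\{10,11\}$. This proves b).

By (17), $\|\zeta\|\le|\ell(\zeta)|+\|D\zeta\|$. So the same estimate gives $\nabla^2p\succeq cI$ a.e. on $\{\ell(w)<11\|Dw\|\}$, while $\nabla^2q\preceq2I$. On $\{\ell(w)>11\|Dw\|\}$, part a) gives $\nabla^2q\preceq\nabla^2p$. Hence $C_0p-q$ is convex. The Lipschitz bounds in c) follow because $\|D\|\le6n$ and each coordinate lies in at most three windows.

The gradient $\nabla_u\Theta_\kappa$ is a multiple of $u$. Thus $\nabla p(w)$ is a combination of $D^TDw$ and the first coordinate vector of the window, and it vanishes at $w=0$. Since $D^TD$ is tridiagonal, d) follows.

For e), put $t=\langle w,\mathbf E\rangle>0$. Each block has inner product with $\mathbf e$ at least $t/\sqrt3-t/10>0.47t$, while $\|w\|^2\le1.01t^2$. ∎

### 4.3 Lower bound for composite variational inequalities

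In this subsection $a=1$ and $m=2J$. The operator below is built from a running minimum, that is, a discrete Skorokhod reflection. Each drop in the sequence $\bar x^j$ produces a force, which is applied two blocks earlier, where it reveals nothing new.

**Lemma 4** *There is an absolute constant $J_0$ such that for all $J\ge J_0$ and $n\ge1$ there are a convex function $f$, a monotone operator $H$ and a point $u$ with $\|u\|\le\sqrt{2J}$ having the following properties.*

*a) $\nabla f$ is $\mathcal O(1)n^2$-Lipschitz, and $\|H(x)-H(x')\|\le\mathcal O(1)\min\{\|x-x'\|,1\}$.*

*b) $F=\nabla f+H$ is a chain. If $n=1$, then also $H(V_k)\subseteq V_{k+2}$.*

*c) For all $x\in V_{n(J-2)}$, both $\langle F(u),x-u\rangle$ and $\langle H(u),x-u\rangle$ are at least $1/8$.*

*Proof.* Let $\rho=\sqrt{2Q}$. This is the Euclidean norm of a vector of nonnegative convex functions, so it is convex. It is also $\sqrt6$-Lipschitz. By Lemma 3 e), $\bar x^j\ge-\rho(x)$ for every $j$. Define

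$$v_0=1-2\rho(x),\qquad v_j=\min\{v_{j-1},\bar x^j\},\qquad U_j=v_{j-1}-v_j\quad(1\le j\le m).$$

Let $S(x)$ have block $j-2$ equal to $-U_j\mathbf e$ for $3\le j\le m$, and its last two blocks equal to zero. Since $U_j\ge0$,

$$\|S(x)\|\le\sum_jU_j=\Big(v_0-\min_j\bar x^j\Big)_+\le(1-\rho(x))_+. \tag{18}$$

Put $\hat Q=Q-\frac12(\rho-1)_+^2$, and define

$$H=S+4\nabla\hat Q,\qquad f=4(P-\hat Q),\qquad\text{so that}\qquad F=S+4\nabla P.$$

The function $\hat Q$ equals $\rho^2/2$ for $\rho\le1$ and $\rho-\frac12$ otherwise, so it is convex and $\sqrt6$-Lipschitz. Since $Q-\hat Q$ is convex as well, $\hat Q$ has a $6$-Lipschitz gradient. By Lemma 3 c), $f$ is convex with $\mathcal O(1)n^2$-Lipschitz gradient.

*Monotonicity and a).* Take two points $x,x'$, and let $\Delta$ denote the difference between the values of a quantity at $x$ and at $x'$. Put $d_j=\Delta\bar x^j$ and $d_0=d_{-1}=0$.

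The numbers $U_j$ and $\bar x^j-v_j$ are nonnegative and their product is zero. Hence $\Delta U_j(d_j-\Delta v_j)\le0$, and

$$-\Delta U_j\,d_j\ge(\Delta v_j-\Delta v_{j-1})\Delta v_j=\tfrac12\big[(\Delta v_j)^2-(\Delta v_{j-1})^2+(\Delta U_j)^2\big].$$

Summing over $j$ gives

$$-\sum_j\Delta U_j\,d_j\ge\tfrac12\|\Delta U\|^2-2(\Delta\rho)^2. \tag{19}$$

It follows that $\|\Delta U\|\le2\|\Delta x\|+2|\Delta\rho|$. With (18), this proves a).

Young's inequality and (19) also give

$$\langle\Delta S,\Delta x\rangle=-\sum_j\Delta U_j\,d_{j-2}\ge-\tfrac12\sum_{j=1}^m(d_j-d_{j-2})^2-2(\Delta\rho)^2. \tag{20}$$

We have $(d_j-d_{j-2})^2\le2\|(\Delta w^{j-1})^\perp\|^2$ for $j\ge2$, and $d_1^2\le2\|(\Delta w^1)^\perp\|^2$. Moreover,

$$\langle\Delta\nabla Q,\Delta x\rangle\ge\max\Big\{\sum_j\|(\Delta w^j)^\perp\|^2,\ (\Delta\rho)^2\Big\}. \tag{21}$$

The first bound in (21) follows from the definition of $q$. The second follows from $Q=\rho^2/2$ and the subgradient inequalities for $\rho$ at $x$ and $x'$. By (20) and (21), $S+4\nabla Q$ is monotone.

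Now $H=S+4\nabla Q$ on the convex set $\{\rho\le1\}$. By (18), $H=4\nabla\hat Q$ on $\{\rho\ge1\}$. Every segment splits into at most three closed segments, each contained in one of these two sets. Adding the monotonicity inequalities along the pieces shows that $H$ is monotone.

*Proof of b).* Let $x\in V_k$, and let block $i$ contain coordinate $k+1$. Then $\bar x^j=0$ for $j\ge i+1$, so $U_j=0$ for $j\ge i+2$. Hence $S(x)$ is supported on the first $i-1$ blocks, and $S(x)\in V_k$. By Lemma 3 d), $F$ is a chain.

If $n=1$, then $\nabla\hat Q(x)$ is a multiple of $\nabla Q(x)$. The latter is supported on the nonzero windows and so lies in $V_{k+2}$.

*Proof of c).* Define $u$ by

$$u_i=n^{-1/2}\Big(1-\frac{(i-nJ)_+}{2nJ}\Big),\qquad1\le i\le2nJ.$$

Every window $w$ of $u$ has $\|Dw\|\le3/J$ and $\ell(w)\ge\sqrt3/2$. For large $J$, Lemma 3 a) applies and gives

$$\rho(u)^2\le18/J<1,\qquad2P(u)\le18C_0/J.$$

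The first $J$ blocks of $u$ equal $\mathbf e$, and $v_0\le1$. Therefore $U_j=0$ for $j\le J$, and the vectors $S(u)$, $\nabla P(u)$ and $\nabla\hat Q(u)$ vanish on the first $J-2$ blocks. In particular, they are orthogonal to $x$. By homogeneity of $p$ and $q$,

$$\langle\nabla P(u),u\rangle=2P(u),\qquad\langle\nabla\hat Q(u),u\rangle=\rho(u)^2.$$

Finally, $\bar u^j\ge\frac12$ for all $j$, and $\bar u^m\le\frac12+\frac1{2J}$. Hence

$$-\langle S(u),u\rangle\ge\tfrac12\sum_jU_j\ge\tfrac12\Big(\tfrac12-\tfrac1{2J}-2\rho(u)\Big).$$

Both inner products in c) are thus at least $\frac14-\mathcal O(1)J^{-1/2}$. ∎

**Proof of Theorem 2:** The classical lower bounds for $H=0$ [16,20] give $N+1\ge c(N_f+N_\sigma)$. Let $J=\lfloor c_1(N_H-1)\rfloor$ for a small absolute constant $c_1$. If $J<J_0$, then $N_H=\mathcal O(1)$ and we are done.

Otherwise, put $r=R/\sqrt{2J}$, and replace each operator $A$ of Lemma 4 by $x\mapsto(64\epsilon/r)A(x/r)$. The new $\nabla f$ is $\mathcal O(1)\epsilon n^2J/R^2$-Lipschitz, and

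$$\|H(x)-H(x')\|\le\mathcal O(1)\min\Big\{\frac{\epsilon J}{R^2}\|x-x'\|,\ \frac{\epsilon\sqrt J}R\Big\}. \tag{22}$$

Either $J\le2c_1BR^2/\epsilon$ or $J\le2c_1M^2R^2/\epsilon^2$. In both cases (3) holds if $c_1$ is small enough.

The test point $ru$ has norm at most $R$, and the bound in Lemma 4 c) becomes $8\epsilon$. Suppose that $N\le n(J-2)$. Lemma 2 with small $\delta$, together with (4), gives a rotated instance on which $\operatorname{Gap}(\hat x)\ge4\epsilon$ with probability at least $1/2$. Then $\mathbb E[\operatorname{Gap}(\hat x)]>\epsilon$.

The same argument applies with $n=1$ to $H$ alone, which is a chain for the subspaces $V_{2k}$. It shows that $2N>J-2$, and hence $N\ge cN_H$.

Now let $n=\lfloor c_2N_f/\sqrt J\rfloor$, with $c_2$ so small that (2) holds. If $n\ge1$, we conclude that

$$N>n(J-2)\ge cN_f\sqrt{N_H}.$$

If $n=0$, then $N_f\sqrt{N_H}=\mathcal O(1)N_H$. Combining the three bounds proves the theorem. ∎

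### 4.4 Lower bound for saddle point problems

We need a coupling that acts bilinearly on block averages when one argument is constant, but whose gradient never reveals a new coordinate. For a window $w$, let $w'$ denote its first two blocks and $w''$ its third block. For $u=(u^1,u^2)$ and $v=(v^1,v^2)$ in $\mathbb R^{2n}$, define

$$\Lambda(u,v)=\bar u^1\bar v^2-\bar u^2\bar v^1.$$

**Lemma 5** *There are an absolute constant $c_0>0$ and a function $\psi$ on $\mathbb R^{3n}\times\mathbb R^{3n}$ with $\mathcal O(1)$-Lipschitz gradient such that:*

*a) $q(w)-q(z)+c_0\psi(w,z)$ is convex in $w$ and concave in $z$;*

*b) if $w_i=z_i=0$ for all $i>k$, then $\partial\psi/\partial w_i=\partial\psi/\partial z_i=0$ for all $i>k$;*

*c) $\psi(w,z)=\Lambda(w',z')$ whenever $w$ or $z$ is a positive multiple of $\mathbf E$.*

*Proof.* Put $\mathbf i=(\mathbf e,\mathbf e)$, and define

$$\Gamma(u,v)=\frac{\|u\|^2-\|v\|^2}{\|u\|^2+\|v\|^2}\big(\langle u^1,v^1\rangle-\langle u^2,v^2\rangle\big),\qquad\Gamma(0,0)=0,\qquad\Omega=\Gamma-\Lambda.$$

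We use the following elementary fact twice. If $\|A\|\le1$, the derivative of order $j\le2$ of $\zeta\mapsto\langle A\zeta,\zeta\rangle/\|\zeta\|^2$ has norm $\mathcal O(1)\|\zeta\|^{-j}$, in any dimension.

By this fact, $\nabla\Omega$ is $\mathcal O(1)$-Lipschitz. Also $\Omega(u,0)=\Omega(0,v)=0$. Direct differentiation gives

$$\langle\nabla_u\Gamma(0,v),\mathbf i\rangle=\bar v^2-\bar v^1=\Lambda(\mathbf i,v),\qquad\langle\nabla_v\Gamma(u,0),\mathbf i\rangle=\bar u^1-\bar u^2=\Lambda(u,\mathbf i).$$

Thus $\langle\nabla_u\Omega,\mathbf i\rangle$ vanishes at $u=0$, and $\langle\nabla_v\Omega,\mathbf i\rangle$ vanishes at $v=0$. Consequently,

$$|\langle\nabla_u\Omega(u,v),\mathbf i\rangle|\le\mathcal O(1)\|u\|,\qquad|\langle\nabla_v\Omega(u,v),\mathbf i\rangle|\le\mathcal O(1)\|v\|. \tag{23}$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac1{10}]$ and $1$ on $[\frac15,\infty)$. Define $\gamma(0)=0$ and

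$$\gamma(w)=\tfrac12\,\chi\big(\|w''\|^2/\|w\|^2\big)\,\langle w',\mathbf i\rangle,\qquad\pi(w)=w'-\gamma(w)\mathbf i.$$

The required function is

$$\psi(w,z)=\Lambda(w',z')+\Omega(\pi(w),\pi(z)).$$

*Smoothness.* For $w\ne0$ we have

$$\|\pi(w)\|\le\mathcal O(1)\|w\|,\qquad\|\nabla\gamma(w)\|\le\mathcal O(1),\qquad\|\nabla^2\gamma(w)\|\le\mathcal O(1)/\|w\|.$$

On $\{w\ne0,\ z\ne0\}$, the gradient of $\psi$ is locally Lipschitz. In the chain rule for its Hessian, every term is bounded directly except

$$\langle\nabla_u\Omega,\mathbf i\rangle\nabla^2\gamma(w)\qquad\text{and}\qquad\langle\nabla_v\Omega,\mathbf i\rangle\nabla^2\gamma(z).$$

These two are $\mathcal O(1)$ by (23). The excluded subspaces have codimension at least three, so almost every segment avoids them. Since $\psi$ is continuous, it has an $\mathcal O(1)$-Lipschitz gradient on the whole space.

*Proof of a).* By Lemma 3 e), $\chi=1$ on the interior of $\mathcal C$. There $\pi(w)$ is the orthogonal projection of $w'$ onto $\mathbf i^\perp$. This linear map has norm at most one and annihilates $\mathbf E$. Since $\Lambda$ is bilinear,

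$$|\langle\nabla^2_{ww}\psi\,\zeta,\zeta\rangle|\le\mathcal O(1)\|\zeta^\perp\|^2\qquad\text{for a.e. }(w,z)\text{ with }w\in\mathcal C.$$

For $w\notin\mathcal C$, the left side is at most $\mathcal O(1)\|\zeta\|^2$. By Lemma 3 b), $\nabla^2q\pm c_0\nabla^2_{ww}\psi\succeq0$ a.e. for a small absolute constant $c_0$. The argument for $z$ is identical.

*Proof of b).* Let $i>k$. Suppose first that $i$ lies in the third block. The function $\psi$ depends on $w''$ and $z''$ only through their norms, so it is even in $w_i$ and in $z_i$. Both partial derivatives therefore vanish.

Suppose next that $i$ lies in one of the first two blocks. Then $w''=z''=0$. If $w,z\ne0$, then $\gamma$ vanishes near $w$ and near $z$, so $\psi$ coincides locally with $\Gamma(w',z')$. By continuity, the gradients of these two functions also agree when $w$ or $z$ is zero. The $i$-th partial derivatives of $\Gamma$ are linear combinations of $w_i$ and $z_i$, and so they vanish.

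*Proof of c).* The map $\pi$ sends positive multiples of $\mathbf E$ to zero, and $\Omega(u,0)=\Omega(0,v)=0$. ∎

**Proof of Theorem 3:** Use the boundary blocks $x^0=a\mathbf e$ and $y^0=b\mathbf e$, with $a,b>0$. Let $P_a,Q_a$ and $P_b,Q_b$ be the corresponding functions of Subsection 4.2. Define

$$\Phi_0(x,y)=P_a(x)-P_b(y)+c_0\sum_{j=1}^{m-1}\psi\big(w^j(x),w^j(y)\big).$$

Then $\Phi_0=(P_a-Q_a)(x)-(P_b-Q_b)(y)+\phi_0(x,y)$, where

$$\phi_0(x,y)=Q_a(x)-Q_b(y)+c_0\sum_j\psi\big(w^j(x),w^j(y)\big).$$

By Lemma 3, $P_a-Q_a$ and $P_b-Q_b$ are convex with $\mathcal O(1)n^2$-Lipschitz gradients. By Lemma 5, $\phi_0$ is convex-concave with $\mathcal O(1)$-Lipschitz gradient.

Take $n=\lfloor\sqrt{L/B}\rfloor$ and $\Phi=c_3B\Phi_0$, with a small absolute constant $c_3$. Then $\Phi$ satisfies (7) and has the stated form. By Lemma 3 d) and Lemma 5 b), its operator is a chain for the subspaces $V_k\times V_k$.

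Let $x^\circ$ have all blocks equal to $a\mathbf e$, and let $y^\circ$ have all blocks equal to $b\mathbf e$. Then $P_a(x^\circ)=P_b(y^\circ)=0$. By Lemma 5 c), the coupling terms telescope:

$$\Phi_0(x,y^\circ)=P_a(x)+c_0b\,(a-\bar x^{m-1}),\qquad\Phi_0(x^\circ,y)=-P_b(y)-c_0a\,(b-\bar y^{m-1}).$$

Put $\vartheta=c_0c_3B$. Since $P_a,P_b\ge0$,

$$\Phi(x,y^\circ)-\Phi(x^\circ,y)\ge2\vartheta ab\qquad\text{for all }x,y\in V_{n(m-2)}. \tag{24}$$

For a), choose $m=\lceil N/n\rceil+2\le4N/n$, $\ a=R_x/\sqrt m$ and $b=R_y/\sqrt m$. Then $x^\circ$ and $y^\circ$ are feasible. Lemma 2 with small $\delta$ and (24) give a rotated instance whose expected duality gap is at least

$$\frac{\vartheta ab}2\ge c\,\frac{BnR_xR_y}{N}\ge c\,\frac{\sqrt{LB}\,R_xR_y}{N}.$$

For b), choose $a=\mu_x^{-1/2}$, $\ b=\mu_y^{-1/2}$ and $m=\lfloor\vartheta ab\rfloor$. The hypotheses ensure that $m\ge4$ and $N\le n(m-2)$. The two quadratic terms are known to the method, so the deterministic part of Lemma 2 still applies.

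By (24), the duality gap of the output for the regularized function is at least

$$2\vartheta ab-\tfrac{\mu_x}2\|x^\circ\|^2-\tfrac{\mu_y}2\|y^\circ\|^2=2\vartheta ab-m\ge1.$$

If the boundary blocks are regarded as variables, $\Phi$ has an $\mathcal O(1)L$-Lipschitz gradient that vanishes at zero. Hence $\|\nabla\Phi(0,0)\|\le\mathcal O(1)L(a+b)$. By strong convexity and concavity, the duality gap of the origin is at most

$$\frac{\|\nabla\Phi(0,0)\|^2}{2\mu}\le\mathcal O(1)\Big(\frac L\mu\Big)^2.$$

Comparing the two gaps proves b). ∎

## 5 Concluding remarks

The additive rate (5) of Lan depends on every component of the operator having a potential. When a monotone component is added and only the sum is observed, noise and non-smooth potentials still contribute additively. The cost of the smooth component, however, is multiplied by $\sqrt{N_H}$. The separate oracles used in [4,7] are therefore necessary for the rates obtained there, and general convex-concave coupling is polynomially harder than bilinear coupling.

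Our results have three limitations. For an exact oracle, the lower bounds are proved only for deterministic methods. The term $(LM^2R^4)^{1/3}/N^{2/3}$ is shown to be necessary for monotone operators, but not for non-smooth saddle functions. Finally, the analysis is Euclidean, and the algorithm requires the constants of the problem class.
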